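# Making patterns out of noise: sharp lower bounds for dominated adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive adversary samples $n$ points of the unit interval, never giving probability above $\varepsilon(\delta)$ to a set of length $\delta$. Each point receives a random label. How unbalanced can the labels on an interval become? For concave $\varepsilon$ with $\varepsilon(1/4)=1$, we show that a single binary search is optimal up to a factor $\sqrt{\log^*n}$. This factor cannot be removed, because the adversary can pipeline many searches. When $\varepsilon(\delta)\log(1/\delta)$ is monotone near zero, we find the exact order, which is a sum over a tower of scales. Without monotonicity, we find the exact order for unions of $d\ge\log n$ intervals. For $k\le n/\log n$, we also find the order of the smallest constant label bias that the $k$-nearest neighbor rule can detect in a given round.

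## 1 Introduction

An inspector tests points along a cable, choosing each location after seeing the earlier results. Suppose the readings are pure noise. For $t=1,\dots,n$:

- **select** a distribution $\mu_t$ on $[0,1)$, using the past,
- **draw** an instance $x_t\sim\mu_t$,
- **observe** an independent fair sign $\xi_t$.

At the end, a region $A$ looks defective if its total
$$Z(A)=\sum_{t=1}^n\xi_t\,\mathbb 1\{x_t\in A\}$$
is large. Under i.i.d. sampling, the largest total over all intervals has order $\sqrt n$.

### 1.1 Negative example: binary search on noise

An unconstrained inspector can bisect, moving right after each positive reading and left after each negative one. All the positive readings then lie in an interval containing no negative ones. Dasgupta and So (2023) use this example to show how adaptive sampling defeats the $k$-nearest neighbor rule. They restore consistency, for constant label bias and large enough $k$, by limiting the adversary's precision.

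**Setting.** Let $\nu$ be Lebesgue measure. A *rate* is a continuous, concave, nondecreasing function $\varepsilon:[0,1]\to[0,1]$ with $\varepsilon(0)=0$ and $\varepsilon(1/4)=1$. The last condition lets the adversary confine itself to a quarter of the space. A possibly randomized adversary is *dominated at rate $\varepsilon$* if $\mu_t(A)\le\varepsilon(\nu(A))$ for all $t$ and all Borel sets $A$.

Taking suprema over these adversaries, define
$$D_n(\mathcal A)=\sup\ \mathbb E\sup_{A\in\mathcal A}|Z(A)|,\qquad D_{n,k}=\sup\ \mathbb E\max_I|Z(I)|,$$
where $I$ ranges over intervals containing at most $k$ sample points. Write $D_n=D_{n,n}$. Since $Z(A)$ is the difference between the martingale deviations of $A\times\{+1\}$ and $A\times\{-1\}$, lower bounds on these quantities limit any sequential uniform law of large numbers.

> **Question.** How much pattern can an adversary dominated at rate $\varepsilon$ make out of noise?

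### 1.2 Main results

Logarithms are base 2. The symbols $\lesssim$ and $\asymp$ hide universal constants, except in statements about a particular rate, where they may depend on that rate. Let $\ell_0=1$, $\ell_{r+1}=2^{\ell_r}$ and $\log^*x=\min\{r:\ell_r\ge x\}$.

A single binary search achieves a truncated Dini integral:
$$V_{n,k}=\inf_{0<\delta\le1}\Big\{v(\delta)+\Big(\int_\delta^1v(z)\frac{dz}z\Big)^{1/2}\Big\},\qquad v=\min\{k,n\varepsilon\}.$$

**Theorem 1 (One search is nearly optimal).** *For every rate and $1\le k\le n$,*
$$V_{n,k}\lesssim D_{n,k}\lesssim\sqrt{1+\log^*n-\log^*(n/k)}\;V_{n,k}.$$

This suggests that the i.i.d. order $\sqrt n$ survives exactly when $\int_0^1\varepsilon(z)\,dz/z<\infty$. That is false. The integral must be cut into the ranges $T_r=[1/\ell_{r+1},1/\ell_r]$ before square roots are taken:
$$U_n=\inf_{0<\delta\le1}\Big\{n\varepsilon(\delta)+\sum_{r\ge0}\Big(n\int_{T_r\cap[\delta,1]}\varepsilon(z)\frac{dz}z\Big)^{1/2}\Big\}.$$
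Call a rate *regular* if the sequence $2^i\varepsilon(2^{-2^i})$ is eventually monotone. This holds whenever $\varepsilon(\delta)\log(1/\delta)$ is monotone near zero.

**Theorem 2 (Exact order for intervals).** *Every rate satisfies $D_n\lesssim U_n$. Every regular rate satisfies $D_n\ge c_\varepsilon U_n$ for some $c_\varepsilon>0$. In particular, for a regular rate,*
$$D_n=O(\sqrt n)\iff\sum_{r\ge0}\Big(\int_{T_r}\varepsilon(z)\frac{dz}z\Big)^{1/2}<\infty .$$

**Corollary 3.** *There is a regular rate with $D_n\asymp\sqrt{\log^*n}\,V_{n,n}$ for large $n$. There is another with $\int_0^1\varepsilon(z)\,dz/z<\infty$ and $D_n\asymp\sqrt n\,\log\log^*n$ for large $n$.*

For richer classes, the adversary attains the chaining bound
$$W_{n,d}=\inf_{0<\delta\le1/2}\Big\{n\varepsilon(\delta)+\sqrt{nd}\int_\delta^{1/2}\sqrt{\frac{\varepsilon(z)}{\log(1/z)}}\,\frac{dz}z\Big\}.$$
Let $\mathcal U_d$ be the class of unions of at most $d$ intervals. Its VC dimension is $2d$.

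**Theorem 4 (VC classes).** *For every rate and $1\le d\le n$, every countable class $\mathcal A$ of Borel sets with VC dimension at most $d$ has $D_n(\mathcal A)\lesssim W_{n,d}$. If also $d\ge\log n$, then $D_n(\mathcal U_d)\asymp W_{n,d}$.*

Below $\log n$, the dependence on $d$ can be linear, in contrast with the usual $\sqrt d$.

**Corollary 5.** *If $\varepsilon(\delta)\asymp1/\log(1/\delta)$ near zero, then*
$$D_n(\mathcal U_d)\asymp\begin{cases}d\sqrt{n\log n},&1\le d\le\log n,\\ \sqrt{nd}\,\log(2n/d),&\log n\le d\le n.\end{cases}$$

Finally, consider the noisy classification problem of Dasgupta and So. The labels $y_t$ are independent $\mathrm{Ber}(\frac12+\Delta)$ variables with $0<\Delta<\frac12$, so the Bayes prediction is 1. Let $\hat y_{n+1}$ be the majority label of the $k$ nearest neighbors of $x_{n+1}$.

**Theorem 6 (Nearest neighbors).** *There are universal $c,C>0$ such that, for every rate, $n\ge4$ and $k\le n/\log n$:*

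1. *Every dominated adversary has $\Pr(\hat y_{n+1}\ne1)\le CV_{n,k}/(k\Delta)$.*
2. *If $\Delta\le cV_{n,k}/k$, some dominated adversary has $\Pr(\hat y_{n+1}\ne1)\ge1-C/\min\{k,\log(n/k)\}$.*

Thus the critical bias has order $V_{n,k}/k$, compared with $1/\sqrt k$ under i.i.d. sampling. Evaluating the integral gives the following examples.

| $\varepsilon(\delta)$ | Order of $V_{n,k}$, capped at $k$ |
|---|---|
| $\min\{1,\delta/\sigma\}$, $\sigma\le1/4$ | $\sqrt{k\log(n/(\sigma k))}$ |
| $\log^{-\gamma}(1/\delta)$ near zero, $\gamma>1$ | $\sqrt k\,(n/k)^{1/(2\gamma)}$ |
| $1/\log(1/\delta)$ near zero | $\sqrt{n\log(2+k^2/n)}$ |
| $\log^{-\gamma}(1/\delta)$ near zero, $0<\gamma<1$ | $n^{1/(1+\gamma)}$ |

## 2 Preliminaries

Concavity implies that $\varepsilon(\delta)/\delta$ is nonincreasing and that $\varepsilon(\delta)\ge\min\{1,4\delta\}$. We divide precision into *classes* $i=2,3,\dots$, and all sums over classes start at 2. Set
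$$\delta_i=2^{-2^i},\qquad e_i=\varepsilon(\delta_i),\qquad s_i=2^ie_i,\qquad u_i=\min\{k,ne_i\}.$$
Note that $e_2\ge1/4$ and $u_2\ge k/4$. For $r\ge1$, let $B_r=\{i:\ell_r\le i<\ell_{r+1}\}$ and $S_r=\sum_{i\in B_r}s_i$. Then
$$V_{n,k}\asymp\inf_{b\ge2}\Big\{u_b+\Big(\sum_{i<b}2^iu_i\Big)^{1/2}\Big\},\tag{1}$$
$$U_n\asymp\inf_{b\ge2}\Big\{ne_b+\sum_r\Big(n\sum_{i\in B_r,\,i<b}s_i\Big)^{1/2}\Big\},\tag{2}$$
$$W_{n,d}\asymp\inf_{b\ge2}\Big\{ne_b+\sum_{i<b}\sqrt{nds_i}\Big\}.\tag{3}$$

To see this, note that $\log(1/z)\asymp2^i$ and $\int dz/z\asymp2^i$ on $[\delta_{i+1},\delta_i]$. For $\lesssim$, take $\delta=\delta_b$. The range $z\ge\delta_2$ is absorbed by the term of index 2. For $\gtrsim$, take the least $b\ge2$ with $\delta_b<\delta$, and compare term $i$ with the integral over $[\delta_i,\delta_{i-1}]$. In (2), we also use $\delta_{\ell_r}=1/\ell_{r+2}$, so that $B_r$ is compared only with $T_{r+1}\cup T_{r+2}$.

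**Lemma 7 (Cutoff).** *Let $m\ge2$ be least with $u_m^2\le\sum_{i\le m}2^iu_i$, and let $Q=\sum_{i<m}2^iu_i$. Then $u_i^2>Q$ for $i<m$, and*
$$V_{n,k}\asymp u_m+\sqrt Q,\qquad \sqrt k+2^m\lesssim V_{n,k}\le k,\qquad m\le\max\{2,k\}.$$

*Proof.* If $m>2$, minimality gives $u_{m-1}^2>Q$. In (1), the first term is at least $\max\{u_m,\sqrt Q\}$ when $b<m$, and the second is at least this large when $b>m$. This gives the order of $V_{n,k}$. Taking $\delta=1$ gives $V_{n,k}\le k$.

If $m=2$, the remaining claims follow from $u_2\ge k/4$. Otherwise $Q\ge k$, and $u_{m-1}^2>Q\ge2^{m-1}u_{m-1}$ gives $k\ge u_{m-1}>2^{m-1}$ and $Q\ge4^{m-1}$. ∎

## 3 Example: a single search

In this section, the noise may be any i.i.d. centered sequence with $|\xi_t|\le1$ and variance at least $1/8$. The adversary works in $[\frac12,\frac34)$ and spreads all unused probability uniformly over $[\frac34,1)$.

Call a set $\Gamma$ of classes *halving* if $e_j\le e_i/2$ whenever $i<j$ belong to $\Gamma$. Such classes can all be used in the same round.

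**Lemma 8 (Simultaneous classes).** *Let $\Gamma$ be halving. For each $i\in\Gamma$, take a measure on $[\frac12,\frac34)$ of mass at most $e_i/3$ and density at most $e_i/(3\delta_i)$. Suppose these measures live on disjoint sets. Their sum, completed uniformly on $[\frac34,1)$, is dominated at rate $\varepsilon$.*

*Proof.* Let $A$ meet $[\frac12,\frac34)$ in length $\alpha$ and $[\frac34,1)$ in length $\alpha'$. Classes with $\delta_i\le\alpha$ have total mass at most $2\varepsilon(\alpha)/3$. If $\alpha>0$, the others have density at most $\varepsilon(\alpha)/(3\alpha)$ on disjoint sets. So together the classes give $A$ some mass $w\le\varepsilon(\alpha)$, and
$$\mu(A)\le w+4\alpha'(1-w)\le\varepsilon(\alpha)+4\alpha'(1-\varepsilon(\alpha)).$$
If $\alpha+\alpha'<1/4$, concavity on $[\alpha,1/4]$ bounds this by $\varepsilon(\alpha+\alpha')$. Otherwise $\varepsilon(\alpha+\alpha')=1$. ∎

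A *search* maintains an interval, initially $J_0$, and proceeds in *stages*. For a prescribed number of rounds, it spreads a prescribed probability $p$ uniformly over the middle third of its interval, called the *probe*. Let $X$ be the sum of the noise landing there. The search moves to the right third if $X>0$, to the left third if $X<0$, and tosses a fair coin if $X=0$.

Let $\theta$ be any point of the final interval. A probe lies left of $\theta$ exactly when the search moved right. So the points of this search that lie left of $\theta$ have total noise
$$G=\sum_{\text{stages}}X_+,$$
which we call the *gain*.

A *job of class $i$* consists of at most $2^{i-2}$ consecutive stages. Searches will perform jobs in strictly increasing order of class. A probe of class $i$ therefore has length at least
$$|J_0|\,3^{-(2^{i-1}-1)}=4|J_0|\,\delta_i\,(4/3)^{2^{i-1}-1}\ge|J_0|\,2^i\delta_i.\tag{4}$$
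In particular, when $J_0=[\frac12,\frac34)$, Lemma 8 permits $p=e_i/3$.

**Lemma 9 (Gain of a job).** *Given $N\ge1$ rounds and probability $p>0$, put $h=Np$. There is a job of class $i$ with expected gain $\gtrsim\min\{h,\sqrt{2^ih}\}$.*

*Proof.* Use $q=\min\{2^{i-2},\lceil h\rceil\}\le N$ stages of $\lfloor N/q\rfloor$ rounds each, and idle in the remaining rounds. Each probe is hit $h'\asymp h/q$ times in expectation. Its sum has $\mathbb EX^2\ge h'/8$ and $\mathbb EX^4\le h'+3h'^2$. By Hölder's inequality,
$$2\,\mathbb EX_+=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\gtrsim\min\{h',\sqrt{h'}\}.$$
Summing gives $\min\{h,\sqrt{qh}\}$ up to a constant, which suffices. ∎

**Lemma 10.** *For $16\le k\le n$, there is a search lasting at most $n/2$ rounds whose gain $G$ and total number of probe hits $K$ satisfy*
$$\mathbb EG\gtrsim V_{n,k},\qquad \mathbb EK,\ \operatorname{Var}K,\ \operatorname{Var}G\le k/6.$$

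*Proof.* Take $m,Q$ from Lemma 7. Put $h_i=2^iu_i^2/Q\ge2^i$ for $i<m$, and $h_m=u_m$. Run jobs $2,\dots,m$, giving job $i$ probability $e_i/3$ and $\lfloor h_i/(4e_i)\rfloor$ rounds. Omit job $m$ if $u_m<4$. Every job that is run then has at least one round.

Since $\sum_ih_i/u_i\le2$, the search lasts at most $n/2$ rounds and $\mathbb EK\le k/6$. Hits in different rounds are independent, as are the stage sums. So both variances are at most $\mathbb EK$.

By Lemma 9, the jobs $i<m$ have total expected gain $\gtrsim\sum_{i<m}2^iu_i/\sqrt Q=\sqrt Q$. Job $m$ adds $\gtrsim\min\{u_m,\sqrt{2^mu_m}\}$. As $u_m\le\sqrt Q+\sqrt{2^mu_m}$, the total is $\gtrsim u_m+\sqrt Q$. If job $m$ was omitted, then $m>2$ and $\sqrt Q\ge\sqrt k>u_m$, so the same bound holds. ∎

**Proof of the lower bound in Theorem 1.** For $k\ge16$, run this search. Shortening $[\frac12,\theta)$ until it holds at most $k$ points loses at most $(K-k)_+$, and
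$$\mathbb E(K-k)_+\le\frac{\operatorname{Var}K}{4(k-\mathbb EK)}\le1.$$
Thus $D_{n,k}+1\gtrsim V_{n,k}$. This also holds for $k<16$, since $V_{n,k}\le k$. An interval around one point shows $D_{n,k}\ge1$, which finishes the proof. ∎

## 4 Generalizing the argument: pipelined searches

A single search uses one class at a time, leaving the others idle. With staggered starts, many searches can pass through the classes in about the time needed for one.

### 4.1 Intervals

A threshold $\theta$ can follow only one search, so extra searches may seem useless. Their use is to let the fine part of a search begin before the coarse part has ended. The adversary runs a copy of the fine part at *every* place where the coarse part might end. This requires at least as many fine classes as there are such places, which produces the tower.

**Proof of the lower bound in Theorem 2.** Constants here may depend on $\varepsilon$. If $s_i$ is eventually nondecreasing, then $S_{r+1}\ge4S_r$ for large $r$. Equations (1) and (2) give $U_n\lesssim V_{n,n}\lesssim D_n$.

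Suppose instead that $s_i$ is nonincreasing for $i\ge\ell_{r_0}/2$, where $r_0\ge4$. These classes form a halving set. Let $R=\{r\ge r_0:\ell_{r+4}\le n\}$. It is enough to prove
$$D_n\gtrsim\sum_{r\in R}\sqrt{nS_r}.\tag{5}$$
Indeed, evaluate (2) at the cutoff $m$ for $k=n$. At most $r_0+4$ blocks outside $R$ contribute. Each of them, as well as $ne_m$, is $\lesssim V_{n,n}\lesssim D_n$.

Choose a residue class modulo 4 whose part $R'\subset R$ carries at least a quarter of the sum in (5).

*One block.* Fix $r\in R'$ and let $M=\ell_r/2$. For $M\le i<\ell_{r+1}$, put
$$s_i'=\min\{s_i,s_{\ell_r}\},\qquad S'=\sum_is_i',\qquad w_i=s_i'/S'.$$
Then $S'\ge S_r$. The first $M$ terms of $S'$ equal $s_{\ell_r}$, so $w_i\le1/M$. The *plan* for block $r$ runs these classes in order, giving job $i$ probability $e_i/3$ and $\lfloor w_in/2\rfloor$ rounds.

With $L=\ell_{r+3}$, we have $2^i\le L$, $S'\le L$, and $e_i,s_i'\ge1/L$. Also $n\ge2^L\ge4L^4$. Hence $w_ine_i\ge4L\ge2^i$. So rounding costs only a constant factor, and Lemma 9 gives the plan expected gain
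$$\gtrsim\sum_i\sqrt{nw_is_i}\ge\sqrt{nS'}\ge\sqrt{nS_r}.\tag{6}$$

Up to $M$ copies of the plan fit within $n$ rounds: start copy $j\in\{0,\dots,M-1\}$ after round $j\lfloor n/(2M)\rfloor$. No job is longer than this spacing, so two copies never use the same class at once.

*Placing the copies.* Let $g$ be the total number of stages in the plans of the earlier blocks of $R'$. Those plans use distinct classes below $\ell_{r-3}\le M$. Thus $g<\ell_{r-2}$ and $2^g<\ell_{r-1}\le M$. Start one copy of block $r$'s plan in each of the $2^g$ intervals that a search from $[\frac12,\frac34)$ can reach in $g$ stages.

Run all blocks simultaneously. Each class is used by at most one stage in any round. The probes are distinct gaps of a middle-thirds Cantor set, so they are disjoint. Classes increase along every path of nested intervals, so (4) applies. By Lemma 8, the adversary is dominated.

*Collecting the gains.* Follow the first block's search to its final interval. Then follow the copy of the next block that started there, and so on. Let $\theta$ lie in the last interval reached.

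The *mark* of a round records which stage's probe was hit, if any. The schedule is deterministic, so the marks can be drawn in advance, independently of the signs. Given the marks, the stage sums are independent and symmetric, and the left/right decisions are independent fair coins. Hence the decisions in blocks before $r$ are independent of the stage sums in block $r$.

Those decisions determine which copy of block $r$ is followed. They also determine on which side of $\theta$ each other copy lies. The followed copy contributes its gain to $Z([\frac12,\theta))$. Each other copy contributes either nothing or the sum of all its stage sums, and this contribution has mean zero. Summing (6) over $R'$ proves (5). ∎

**Proof of Corollary 3**, given Theorem 2. Fix $\gamma\in\{0,2\}$. For all $i\ge i_1$, prescribe $s_i=r^{-\gamma}/\ell_{r+1}$ when $i\in B_r$. Interpolate linearly through the points $(\delta_i,e_i)$ and $(1/4,1)$.

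For large $i$, we have $2^{-i-4}\le e_{i+1}/e_i\le1/2$. The slope on $[\delta_{i+1},\delta_i]$ is therefore within a factor 2 of $e_i/\delta_i$, and this quantity grows by a factor at least $2^{2^i-i-4}$ at each step. So the interpolant is concave if $i_1$ is large. It is a regular rate with $S_r\asymp r^{-\gamma}$.

In (1) and (2) with $k=n$, the choice $b=\lceil\log n\rceil$ makes $ne_b=O(1)$. Any $b$ with $2^b\le\frac14\log n$ has $ne_b\ge n^{3/4}$, while any larger $b$ includes at least $\log^*n-O(1)$ full blocks. Hence
$$V_{n,n}\asymp\Big(n\sum_{r=1}^{\log^*n}r^{-\gamma}\Big)^{1/2},\qquad D_n\asymp\sqrt n\sum_{r=1}^{\log^*n}r^{-\gamma/2}.$$
The two values of $\gamma$ give the two examples. ∎

### 4.2 Unions of intervals

With $d$ intervals available, the gains of $d$ searches can all be collected.

We first evaluate (3). Here let $m\ge2$ be least with $ne_m\le d2^m$, so that $m\le2+\log n$. Put $g_i=\min\{ne_i,\sqrt{nds_i}\}$. Then
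$$W_{n,d}\asymp ne_m+\sum_{i<m}\sqrt{nds_i}=\sum_{i\le m}g_i,\qquad \sqrt{nd}+d2^m\lesssim W_{n,d}\le n.\tag{7}$$
Indeed, a choice $b>m$ in (3) includes the term $\sqrt{nds_m}\ge ne_m$. For $b<m$,
$$\sum_{b\le i<m}\sqrt{nds_i}\lesssim\sqrt{ne_b\cdot d2^{m-1}}\le ne_b.$$
The remaining bounds follow from $e_2\ge1/4$, from $g_{m-1}\ge d2^{m-1}$ when $m>2$, and from the choice $\delta=1/2$.

**Proof of the lower bound in Theorem 4.** Round $d$ down to a power of two, so that $d\ge\frac12\log n$. If $n<6d$, cover the positive points among the first $d$ by tiny intervals. This gives $d/2\gtrsim W_{n,d}$ in expectation. Otherwise, measure time in units of $H=\lfloor n/(6d)\rfloor$ rounds.

There is a halving set $\Gamma\subset\{2,\dots,m\}$ with $\sum_{i\in\Gamma}g_i\gtrsim W_{n,d}$. If $g_m$ carries half the sum in (7), take $\Gamma=\{m\}$. If not, group the classes $i<m$ by the value of $\lfloor\log(1/e_i)\rfloor$. By a geometric sum, the last class of each group carries a constant fraction of that group's total. Keep these classes for either the even values or the odd values, whichever gives more.

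Cut $[\frac12,\frac34)$ into $d$ equal parts, numbered from 0, and run a search in each. Class $i\in\Gamma$ serves the parts in consecutive batches of size $q_i=\max\{1,2^{2-i}d\}$. It serves batch $j\ge0$ during the time units
$$[O_i+jq_i,\ O_i+(j+1)q_i),\qquad O_i=\sum_{i'\in\Gamma,\ i'<i}q_{i'},$$
giving each part in the batch probability $e_i/(3q_i)$.

The batches are nested as $i$ increases, so every part finishes one job before starting its next. The schedule ends within $d+\sum_iq_i\le3d+m-1\le6d$ units. By (4), probes of class $i$ have length at least $2^{i-2}\delta_i/d\ge\delta_i/q_i$. Thus Lemma 8 applies.

Each job of class $i$ has $h=He_i/3\asymp ne_i/d$. By Lemma 9, the $d$ jobs of this class have total expected gain $\gtrsim g_i$. One interval in each part collects all the gains. ∎

## 5 Matching upper bounds

In this section, the noise need only be centered, bounded by 1 in absolute value, and independent of the past and of $x_t$.

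**Lemma 11 (Maximal inequality).** *Consider $M$ sequences of sets $(A_t^j)_t$, where $A^j_t$ is determined before $x_t$ is drawn. Let $Z_j=\sum_t\xi_t\mathbb 1\{x_t\in A_t^j\}$ and $w_j=\sum_t\mu_t(A_t^j)$. For $0<\lambda\le1$,*
$$\mathbb E\max_j\big(|Z_j|-\lambda w_j\big)\le\ln(2M)/\lambda.$$
*If every $w_j$ is at most a constant $w$, then $\mathbb E\max_j|Z_j|\lesssim\sqrt{w\log 2M}+\log 2M$.*

*Proof.* Since $\mathbb Ee^{\pm\lambda\xi_t}\le1+\lambda^2$, successive conditioning gives $\mathbb E\exp(\pm\lambda Z_j-\lambda^2w_j)\le1$. Sum over $j$ and both signs, and apply Jensen's inequality. Optimizing $\lambda$ gives the second claim. ∎

### 5.1 Intervals

Ordinary chaining charges every class for all $n$ rounds. We show that, within a block, the classes must essentially share the rounds.

A *cell of level $i$* is a half-open dyadic interval of length $\delta_i$. Let $C_i(\theta)$ be the one containing $\theta$, and let $\theta_i$ be its left endpoint.

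**Lemma 12 (Block bound).** *Let $2\le a<b\le2^a$ and $S=\sum_{a\le i<b}s_i$. Then*
$$\mathbb E\max_\theta|Z([\theta_a,\theta_b))|\lesssim\sqrt{nS}+2^b.$$

*Proof.* Put $\beta=n\delta_a^2$. For a cell $C$, let $\tau(C)$ be the first $t\le n$ with $\sum_{t'\le t}\mu_{t'}(C)>\beta$, or $n+1$ if there is none. Whether $\tau(C)\le t$ is known before $x_t$ is drawn. The times $\tau_i=\tau(C_i(\theta))$ are nondecreasing in $i$, because the cells are nested.

Split $[\theta_a,\theta_b)$ into the *links* $[\theta_i,\theta_{i+1})$. Link $i$ lies in $C_i(\theta)$, so it has probability at most $e_i$ in each round. It is determined by $C_{i+1}(\theta)$, for which there are $2^{2^{i+1}}$ choices. We split its rounds into three periods.

*Early rounds: $t<\tau_i$.* The link receives total probability at most $\beta$. By Lemma 11, the expected maximal contribution of all links is
$$\lesssim\sum_{i<b}\big(\sqrt{\beta2^i}+2^i\big)\lesssim\sqrt{\beta2^b}+2^b.$$
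Since $2^b\le1/\delta_a$, we have $\beta2^b\le n\delta_a\le nS$.

*Late rounds: $t\ge\tau_{i+1}$.* At most $n/\beta=\delta_a^{-2}$ cells of level $i+1$ ever cross the threshold. List them in order of crossing, breaking ties from left to right. Let the $j$th sequence of sets be empty until the $j$th crossing, and equal to that cell's link from then on. Lemma 11 applies to these $\delta_a^{-2}$ sequences. The contribution is
$$\lesssim\sum_{a\le i<b}\big(\sqrt{ne_i2^a}+2^a\big)\le\sum_{a\le i<b}2^{(a-i)/2}\sqrt{ns_i}+2^b\lesssim\sqrt{nS}+2^b.$$

*Middle rounds: $\tau_i\le t<\tau_{i+1}$.* The link receives total probability at most $e_i(\tau_{i+1}-\tau_i)$. Put $\lambda=\sqrt{S/n}$, and apply Lemma 11 with parameter $\min\{1,\lambda/e_i\}$. Simultaneously for all $\theta$, link $i$ contributes in absolute value at most
$$\lambda(\tau_{i+1}-\tau_i)+Y_i,\qquad\text{where }\ \mathbb EY_i\lesssim2^i+s_i/\lambda$$
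and $Y_i$ does not depend on $\theta$. The time differences sum to at most $n$. So the expected total is $\lesssim\lambda n+S/\lambda+2^b\lesssim\sqrt{nS}+2^b$. ∎

**Lemma 13.** *Let $2\le a\le b$. Partition the classes in $[a,b)$ into blocks $B$ of the form $[a',b')$ with $b'\le2^{a'}$. Over intervals $I$ containing at most $k$ sample points,*
$$\mathbb E\max_I|Z(I)|\lesssim\sqrt{k2^a}+\sum_B\Big(n\sum_{i\in B}s_i\Big)^{1/2}+ne_b+2^b.$$

*Proof.* We may take $I$ half-open. It consists of a possibly empty run of whole level-$a$ cells and at most two pieces, each inside one cell.

There are at most $\delta_a^{-2}$ possible runs. For a fixed run, the noise summed over its first $k$ visits is sub-Gaussian with variance proxy $k$, by Hoeffding's lemma and successive conditioning. A run inside $I$ has at most $k$ visits, so runs contribute $\lesssim\sqrt{k2^a}$.

Each remaining piece contributes at most $2\sup_\theta|Z([\theta_a,\theta))|$. Apply Lemma 12 to each block. What remains is $Z([\theta_b,\theta))$, which is bounded by the largest number of points in a level-$b$ cell. Each such count $N$ has $\mathbb E\exp(N)\le\exp(2ne_b)$. By Jensen's inequality, the largest has mean $\lesssim ne_b+2^b$. ∎

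**Proof of the upper bound in Theorem 1.** Take $m$ from Lemma 7. If $ne_m>k$, then $V_{n,k}\asymp k$ and the claim is trivial. Otherwise, let $a\le m$ be the least class with $ne_a\le k$. Either $a=2$ or $u_{a-1}=k$, so $\sqrt{k2^a}\lesssim V_{n,k}$.

Cut $[a,m)$ at $a,2^a,2^{2^a},\dots$. Since $2^{2^a}\ge1/e_a\ge n/k$, there are at most $3+\log^*n-\log^*(n/k)$ blocks. Apply Lemma 13 and Cauchy–Schwarz, using $ne_i=u_i$ for $i\ge a$. ∎

**Proof of the rest of Theorem 2.** Take $k=n$, $a=2$ and the blocks $B_r$. For $b\le m$, Lemma 13 bounds $D_n$ by a constant times the expression in (2), because $\sqrt n+2^m\lesssim V_{n,n}\le U_n$. For $b>m$, that expression is at least half its value at $m$, by the definition of $m$. Hence $D_n\lesssim U_n$.

If the series in the theorem converges, letting $\delta\to0$ gives $U_n=O(\sqrt n)$. Conversely, if $U_n=O(\sqrt n)$, then near-minimizing values of $\delta$ tend to zero. So the partial sums of the series are bounded. ∎

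### 5.2 VC classes

We use two standard facts.

- A class of VC dimension $d$ has a $\delta$-net for the distance $\nu(A\triangle A')$ of log-size $O(d\log(1/\delta))$, for $\delta\le1/2$ (Haussler, 1995).
- For $N$ i.i.d. points from $\nu$ and a countable class with growth function $\Pi$, with probability at least $1-\eta$, every member $B$ contains at most $2N\nu(B)+O(\log(4\Pi(2N)/\eta))$ points. This is the relative VC inequality (see Boucheron et al., 2005).

**Proof of the upper bound in Theorem 4.** Take $m$ as in (7). Approximate $A\in\mathcal A$ by $A_i$ in a $\delta_i$-net, for $2\le i\le m+2$. Apply Lemma 11 to $A_2$ and to the differences $A_{i+1}\setminus A_i$ and $A_i\setminus A_{i+1}$. These differences have probability at most $2e_i$ in each round, so
$$\mathbb E\sup_A|Z(A_{m+2})|\lesssim\sqrt{nd}+\sum_{i\le m+1}\big(\sqrt{nds_i}+d2^i\big)\lesssim W_{n,d}.$$

It remains to count the points in the sets $A\triangle A_{m+2}$, which have length at most $\delta_m^4$. Let $L=1/\delta_m$, and let $f_t$ be the density of $\mu_t$. The truncation $\min\{f_t,L\}$ has mass $q\ge1-e_m$, because $\nu(f_t>L)\le\delta_m$.

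Generate $x_t$ as follows. Draw $L^2$ fresh proposals from $\nu$. With probability $q$, accept each proposal $z$ with probability $\min\{f_t(z),L\}/L$ and use the first accepted one. If there is none, draw from the normalized truncation. With probability $1-q$, draw from the normalized remainder of $f_t$. Then $x_t\sim\mu_t$, and $x_t$ is one of the proposals except with probability at most $e_m+q\exp(-qL)\le2e_m$.

All $N=nL^2$ proposals are i.i.d. By the relative VC inequality and Sauer's lemma, the expected maximal count is
$$\lesssim ne_m+N\delta_m^4+d\log(2N/d)\lesssim ne_m+d2^m+\sqrt{nd}\lesssim W_{n,d}.$$

For $\mathcal U_d$, use rational endpoints and $W_{n,2d}\le\sqrt2\,W_{n,d}$. If $2d>n$, the trivial bound $n$ suffices. ∎

**Proof of Corollary 5.** Here $s_i\asymp1$, so (7) gives $W_{n,d}\asymp\sqrt{nd}\log(2n/d)$. This settles $d\ge\log n$.

For smaller $d$, take $b=\lceil\log n\rceil+2$ in (2) to get $D_n(\mathcal U_d)\le dD_n\lesssim d\sqrt{n\log n}$. Conversely, a member of $\mathcal U_{\lceil\log n\rceil}$ is a disjoint union of $O(\log n/d)$ members of $\mathcal U_d$. Therefore $(\log n/d)\,D_n(\mathcal U_d)\gtrsim\sqrt n\log^{3/2}n$. ∎

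## 6 The $k$-nearest neighbor rule

**Proof of Theorem 6.** Put $\xi_t=\frac12+\Delta-y_t$ and $V=V_{n,k}$. Almost surely the sample points are distinct, so the $k$ neighbors are the sample points in some interval $I$. The rule predicts 1 if $Z(I)<k\Delta$, and 0 if $Z(I)>k\Delta$.

Since $k\le n/\log n$, we have $\log^*(n/k)\ge\log^*n-1$. Section 5.1 gives $\mathbb E|Z(I)|\lesssim V$, and Markov's inequality proves the first claim.

For the second, we may assume $k\ge16$ by enlarging $C$. Taking $c\le1/4$ ensures $\Delta\le1/4$, so the noise has variance at least $1/8$. Run the search of Lemma 10, which has $\mathbb EG\ge c_1V$ for a universal $c_1>0$.

If $K\le k$, sample uniformly from $[\frac14,\frac12)$ until exactly $k$ points lie left of $\theta$. This takes at most $k\le n/2$ rounds. The noise $F$ on these added points has $\mathbb EF^2\le k$. Spend all remaining rounds in $[\frac34,1)$, and draw $x_{n+1}$ uniformly from $[0,\frac14)$.

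The neighbors are the $k$ leftmost sample points, so $Z(I)=G+F$ when $K\le k$. If $c\le c_1/4$, Chebyshev's inequality gives
$$\Pr(\hat y_{n+1}=1)\le\Pr(K>k)+\Pr\big(|G-\mathbb EG|\ge\tfrac{c_1V}4\big)+\Pr\big(|F|\ge\tfrac{c_1V}4\big)\lesssim\frac1k+\frac k{V^2}.$$
Finally, $v(z)=k$ for $z\ge k/n$, so $V\ge\min\{k,\sqrt{k\ln(n/k)}\}$. ∎

## 7 Discussion

**Upshot.** Domination gives the adversary a separate allowance at each precision. With at least $\log n$ intervals, it can profit from all of them at once. With one interval, it can do so only across different tower blocks.

**Open questions.** For irregular rates, the bounds on $D_n$ can still differ by a factor of order $\sqrt{\log^*n}$. Our adversaries are also built for a given horizon. In particular, Theorem 6 concerns a single round and does not determine the time-averaged mistake rate.

## 8 Related work

**Nearest neighbors.** The dominated adversary and the binary search example are taken from Dasgupta and So (2023). Using one dyadic scale, their presentation sketches a proof that $k_n=\omega((\log\varepsilon^{-1}(1/n))^2)$ gives finitely many disagreements with the Bayes rule at fixed $\Delta$. It also asks about sequential uniform convergence for smoothed processes. Dasgupta and So (2024) and Bhattacharjee et al. (2025) prove broader consistency theorems, without and with noise respectively. Theorem 6 gives matching bounds on the detectable bias. Theorem 1 is an adaptive counterpart, for intervals, of the i.i.d. bound of Balsubramani et al. (2019).

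**Smoothed online learning.** The quantity $D_n(\mathcal A)$ is a constrained sequential Rademacher complexity (Rakhlin et al., 2011). For linear rates, Haghtalab et al. (2022) and Block et al. (2022) determine regret up to logarithmic factors. Block and Polyanskiy (2023) treat divergence constraints. Blanchard and Kpotufe (2025) and Blanchard et al. (2026) establish learnability and regret bounds for general rates, under the name *generalized smoothness*. To our knowledge, these works do not determine the order of $D_n(\mathcal A)$ for general rates. Our constructions also give regret lower bounds, since with fair labels every learner has expected regret $\mathbb E\sup_AZ(A)$.

**Techniques.** Descending a tree according to blocks of random labels is due to Ben-David et al. (2009). Section 5.2 combines standard chaining (Dudley, 1978) with the coupling of Haghtalab et al., truncated as in Block and Polyanskiy. The new ingredients are the pipelined searches of Section 4 and the three-period argument of Lemma 12.
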